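\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tI}{\mathsf{I}}
\newcommand{\tR}{\mathsf{R}}
\newcommand{\tP}{\mathsf{P}}
\newcommand{\tU}{\mathsf{U}}
\newcommand{\tQ}{\mathsf{Q}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Dimension-Free Inference in Ferromagnetic Ising Models: \\ Beyond Message Passing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
On a sparse ferromagnetic Ising model, belief propagation started from the all-ones messages needs only a constant number of rounds, even when correlations do not decay. However, it returns the Bethe approximation rather than the true answer, and a single message depends on exponentially many nodes. We give a randomized algorithm with neither limitation. For every ferromagnetic model of average degree (or average interaction strength) at most $d$, at every temperature and with or without an external field, it estimates the \emph{true} free energy density, measured from the ground state, to within $\epsilon$ in \emph{total} time $\exp(O(\log^2(d/\epsilon)))$. This does not depend on the number of nodes. Earlier methods with that property take time exponential in $1/\epsilon$, even on graphs of bounded degree. In a weak positive field we obtain a similar bound for individual marginals, and we show that deterministic algorithms need exponentially many queries for this task. The proof replaces the BP equations by an exact system with nonnegative coefficients, and shows that every well-conditioned system of this kind can be evaluated locally.
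\end{abstract}

\section{Introduction}
A graphical model describes a high-dimensional distribution through local interactions, and it is natural to ask whether inference can be local too. How much of a very large model must we read to learn its free energy per node, or the marginal of one variable? We study this question for the Ising model
\begin{equation}\label{eqn:ising}
\Pr(X=x)=\frac1Z\exp\Big(\frac12x^TJx+h\cdot x\Big),\qquad x\in\{\pm1\}^n,
\end{equation}
where $J$ is symmetric with zero diagonal. The graph of the model joins $i$ and $j$ when $J_{ij}\neq0$.

At high temperature the question is answered by decay of correlations. For ferromagnetic models, two kinds of algorithm keep working at lower temperatures. The Markov chain of Jerrum and Sinclair \cite{JS} approximates $Z$ in polynomial time, but it operates on the whole graph. Belief propagation (BP) is local, and Koehler \cite{Koehler} proved that its convergence from the all-ones initialization is \emph{dimension-free}: on a sparse model with bounded interactions, $O(1/\epsilon^2)$ rounds give the optimal Bethe free energy to within $\epsilon n$.

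This guarantee leaves two gaps. First, the Bethe free energy can differ from $\log Z$ by $\Omega(n)$ when there are short cycles, as it does on a disjoint union of triangles. Second, a few rounds can be a great deal of work. On a graph of degree $\Delta$, one message at round $t$ may depend on $\Delta^{\Theta(t)}$ nodes. In this work we show that the true free energy density can be estimated with a total amount of work that is independent of $n$ and of the temperature, and only quasi-polynomial in $1/\epsilon$.

\subsection{Background: Local computation of the free energy}
We write $\|J\|_1=\sum_{i,j}|J_{ij}|$, and $J_i$ for the $i$th row of $J$.
\begin{defn}
The model \eqref{eqn:ising} is \emph{ferromagnetic} if all entries of $J$ and $h$ are nonnegative.
\end{defn}
In such a model $\vec1$ is a most likely configuration. We measure the free energy from this ground state:
\begin{equation}\label{eqn:psi}
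\Psi:=\log Z-\tfrac12\|J\|_1-\|h\|_1=-\log\Pr(X=\vec1)\in[0,n\log2].
\end{equation}
The subtracted term is just a sum of input parameters. If the quantities $\|J_i\|_1+h_i$ are bounded, its density can be estimated by sampling nodes, so estimating $\Psi/n$ is the same as estimating $\frac1n\log Z$. Working with $\Psi$ lets us allow arbitrarily large parameters.

An algorithm that does not read its whole input needs a way to query it. We consider two.
\begin{itemize}
\item \emph{List access:} given $i$, we can read $h_i$ and $\deg(i)$. Given also $k$, we can read the $k$th neighbor $j$ of $i$ and the weight $J_{ij}$.
\item \emph{Sampling access:} given $i$, we can read $h_i$ and $\|J_i\|_1$, and draw $j$ with probability $J_{ij}/\|J_i\|_1$.
\end{itemize}
Queries, operations on node labels, elementary operations on real numbers, and uniform random draws each take unit time.

\subsection{Our Results}
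All implied constants in this paper are absolute.
\begin{theorem}\label{thm:main}
Let $d\ge2$ and $0<\epsilon\le1/2$. Suppose we have either
\begin{enumerate}
\item[(a)] list access to a ferromagnetic Ising model of average degree at most $d$, or
\item[(b)] sampling access to a ferromagnetic Ising model with $\|J\|_1\le dn$.
\end{enumerate}
There is a randomized algorithm which runs in time
\[ \exp\big(O(\log^2(d/\epsilon))\big) \]
and, with probability at least $2/3$, returns $\Psi/n$ to within additive error $\epsilon$.
\end{theorem}
Case (a) puts no bound on the interactions, and case (b) puts none on the degrees. Both include zero external field at and below the critical temperature. The theorem follows from one about marginals.

\begin{theorem}\label{thm:marginal}
Let $\Delta\ge2$ and $0<B,\delta\le1/2$. Suppose we have list access to a ferromagnetic Ising model of maximum degree at most $\Delta$ in which every field is at least $B$. There is a randomized algorithm which, given nodes $i\ne j$, runs in time
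\[ \exp\Big(O\Big(\log^2\frac{\Delta\log(1/\delta)}{B}\Big)\Big)\cdot\frac1{\delta^2} \]
and, with probability at least $3/4$, returns $\E[X_i]$ to within additive error $\delta$. The same holds for $\E[X_iX_j]$.
\end{theorem}

No improvement in the analysis of message passing could give such a bound, even on graphs where BP is exact.
\begin{theorem}\label{thm:lower}
Let $\delta$ be sufficiently small, $\Delta=3$ and $B=\delta^3$. Every deterministic algorithm which estimates $\E[X_i]$ to within $\delta$ in the setting of Theorem~\ref{thm:marginal} makes $2^{\Omega(1/\delta^2)}$ queries on some tree.
\end{theorem}
For these parameters our algorithm takes time $\exp(O(\log^2(1/\delta)))$.

\begin{remark}[Size of the improvement]
The best $n$-independent bound for Theorem~\ref{thm:main} that we can extract from earlier work is $\Delta^{\tilde O(1/\epsilon)}$, for maximum degree $\Delta$ (see Section~\ref{sec:related}). It is sublinear only when $\epsilon$ is at least about $1/\log n$. For constant $d$, our bound is sublinear down to $\epsilon=\exp(-c\sqrt{\log n})$. We do not obtain a bound polynomial in $1/\epsilon$, and we leave this open.
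\end{remark}

\noindent\textbf{Techniques: } BP is a system of equations for quantities attached to edges. We use instead an exact system for the ratios $Z_{H-e}/Z_H$, where $H$ ranges over subgraphs. We start from infinite external field, where the model is frozen at $\vec1$, and integrate as the field decreases. In the variable $s=\operatorname{sech}^2(\text{field})$ the resulting equations have nonnegative coefficients. Each ratio is therefore a sum of nonnegative weights over derivation trees, and almost all of the weight lies on trees of polynomial size.

There are exponentially many such trees. To sample one from the root down, we would need to know the total weight of the ways to finish a partial tree, and each unfinished branch contributes an unknown factor. We arrange for each factor to cost only a polynomial loss. We then always grow the smaller of two subtrees first, so that only logarithmically many branches are unfinished at any time.

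\subsection{Related Work}\label{sec:related}
Dembo and Montanari \cite{DM} proved convergence of BP for ferromagnets in a positive field, and Koehler \cite{Koehler} obtained dimension-free rates without a field. Algorithms for the true distribution include that of Jerrum and Sinclair \cite{JS} and much faster recent samplers \cite{FGW,FGZ}. These read the entire model.

The closest algorithmic result is due to Liu, Sinclair and Srivastava \cite{LSS}, building on Barvinok \cite{Barvinok} and Patel and Regts \cite{PR}. They use the Lee--Yang theorem to truncate the Taylor series of $\log Z$. In a field $B$, error $\epsilon n$ requires order $\tilde O(1/B)$, and the coefficients are sums over connected subgraphs of that size. Taking $B=\Theta(\epsilon)$ and sampling nodes gives the bound $\Delta^{\tilde O(1/\epsilon)}$ quoted above.

Polynomial dependence on $1/\epsilon$ is known in other regimes. Jain, Koehler and Mossel \cite{JKM} obtain it for dense models by sampling an induced subgraph; in a sparse model such a sample typically has no edges. Lelarge and Zhou \cite{LZ} obtain it for monomer--dimer systems from correlation decay. The local samplers of \cite{AJ,LWY} assume strong spatial mixing or high temperature.

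Our identities come from classical tools: duplicated spins \cite{Ginibre} and conditioning on a cluster of two random currents \cite{GHS,Aizenman}. Closest to Lemma~\ref{lem:derivative} is the work of Camia, Jiang and Newman \cite{CJN} on the signs of Ursell functions. Their erratum \cite{CJNerr} expresses a truncated correlation at imaginary field as a sum of squared ratios of partition functions, and uses this to control the signs of Taylor coefficients. Lemma~\ref{lem:derivative} is a real-field identity of the same kind. Our contribution is to turn it into a well-conditioned recursion that can be evaluated locally. Keeping the number of odd nodes bounded, as we do in Section~\ref{sec:equations}, is an idea from \cite{JS} and the worm algorithm \cite{PS}.

Systems with nonnegative coefficients are studied in \cite{EY}. Evaluating the branches of a tree in a favorable order to save memory goes back to Ershov \cite{Ershov}, and its relation to Newton's method for such systems is developed in \cite{EKL}. Gore et al.\ \cite{Gore} give a quasi-polynomial counting algorithm for context-free languages. In these works the system is given explicitly, whereas ours has exponentially many unknowns. Our estimator is a branching version of Knuth's estimator for the size of a search tree \cite{Knuth}.

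\section{Local Evaluation of Positive Systems}\label{sec:generic}
This section gives a general algorithm, which makes no reference to the Ising model.

\subsection{Derivations}
A \emph{positive system} consists of a measurable set of \emph{types} and, for each type $\alpha$, a number $p_\alpha\ge0$ and a finite measure $\kappa_\alpha$ on ordered pairs of types. We write $|\kappa_\alpha|$ for the total mass. The equations of the system are
\begin{equation}\label{eqn:system}
y(\alpha)=p_\alpha+\int y(\beta)y(\gamma)\,\kappa_\alpha(d\beta,d\gamma).
\end{equation}
A \emph{partial derivation} from $\alpha$ is a finite ordered tree in which each node has zero or two children and is labeled by a type, with the root labeled $\alpha$. Each leaf is declared to be either \emph{closed} or a \emph{hole}. The \emph{weight} $w$ is the measure on partial derivations obtained by taking a factor $\kappa_\beta(d\beta',d\beta'')$ for each node $\beta$ with children $\beta',\beta''$, a factor $p_\beta$ for each closed leaf $\beta$, and a factor $1$ for each hole.

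A partial derivation with no holes is a \emph{derivation}, and one with exactly one hole is a \emph{context}. The \emph{value} $y(\alpha)$ is the total weight of derivations from $\alpha$. Sorting derivations by depth shows that $y$ is the limit of iterating \eqref{eqn:system} from zero, so it is the least nonnegative solution.

Let $W_k$ be the supremum over $\alpha$ of the total weight of partial derivations from $\alpha$ with exactly $k$ holes.
\begin{defn}
For an integer $M\ge2$, the system is \emph{$M$-bounded} if $W_0$, $W_1$, and all $p_\alpha$ and $|\kappa_\alpha|$ are at most $M$.
\end{defn}
One can think of $W_1$ as a condition number, since it measures the first-order response of $y$ to a change in $p$.

\begin{lemma}\label{lem:holes}
In an $M$-bounded system, $W_k\le(4M^3)^k$ for every $k\ge1$. Moreover, from any type, the derivations with more than $8M^4k$ leaves have total weight at most $2^{-k}$.
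\end{lemma}
\begin{proof}
For $k\ge2$, cut a partial derivation at the lowest common ancestor of its holes. Above this node lies a context, and both of its subtrees contain holes. Hence $W_k\le M^2\sum_{i=1}^{k-1}W_iW_{k-i}$. By induction, $W_k$ is at most $M^{3k-2}$ times the $(k-1)$st Catalan number, which gives the first claim.

Let $\ell(T)$ be the number of leaves of a derivation $T$. Choosing $k$ leaves and turning them into holes gives
\[ \int\binom{\ell(T)}k\,dw(T)\le M^kW_k\le(4M^4)^k. \]
If $\ell>8M^4k$ then $\binom\ell k\ge(\ell/k)^k\ge(8M^4)^k$, which gives the second claim.
\end{proof}

\subsection{Growing the smaller subtree first}
\begin{theorem}\label{thm:generic}
Suppose a positive system is $M$-bounded, and that an oracle, given $\beta$, returns $p_\beta$, $|\kappa_\beta|$ and samples from $\kappa_\beta/|\kappa_\beta|$. Given $\alpha$ and $0<\delta\le1/2$, we can estimate $y(\alpha)$ to within $\delta$, with probability at least $3/4$, using
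\[ \exp\big(O(\log^2(M\log(2/\delta)))\big)\,\delta^{-2} \]
operations and oracle calls. The oracle is called only on types generated at depth $O(M^4\log(2/\delta))$ below $\alpha$.
\end{theorem}
\begin{proof}
Set $N=8M^4\lceil\log_2(2/\delta)\rceil$ and $L=1+\lfloor\log_2N\rfloor$. In a derivation, call a child \emph{light} if its subtree has fewer leaves than that of its sibling. In case of a tie, the left child is light. We cannot know in advance which child will be light, so we try both orders and discard a wrong guess as soon as both subtrees are complete.

A \emph{particle} is a partial derivation whose holes are kept on a stack, with one child of each internal node marked as \emph{first}. We run the following branching process from one particle, which is a single hole of type $\alpha$. A particle without holes is \emph{complete} and has no offspring. Any other particle, with top hole of type $\beta$, makes $3M$ independent trials.
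\begin{enumerate}
\item In each of $M$ trials, with probability $p_\beta/M$ it has an offspring in which the top hole is closed and popped.
\item For each of the two choices of first child it makes $M$ trials. In each, with probability $|\kappa_\beta|/M$ it has an offspring in which the top hole is popped and given two children drawn from $\kappa_\beta/|\kappa_\beta|$. The children are pushed as holes, with the first child on top.
\end{enumerate}
An offspring is discarded if it has more than $N$ leaves (counting holes), or more than $L$ holes, or a hole-free subtree at whose root the first child is not light. The process ends within $2N$ generations. Let $Y$ be the number of complete particles and $Y_{\rm all}$ the number of all particles that are not discarded. By induction on the generation, the intensity of each surviving history is the weight of its partial derivation.

\emph{Mean.} The only history of a derivation that can survive is the one which always takes the light child first. Along that history, the holes below the top of the stack are siblings of light nodes on the path from the root to the top hole. Passing to a light child at least halves the number of leaves. So if the derivation has at most $N$ leaves, there are never more than $L$ holes, and the history survives. Thus $\E Y$ is the total weight of derivations with at most $N$ leaves. By Lemma~\ref{lem:holes}, $|\E Y-y(\alpha)|\le\delta/2$.

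\emph{Cost.} A surviving particle is determined by its partial derivation and the position of its top hole. Indeed, at a node with a hole-free subtree the first child is the light one. Every other internal node is an ancestor of the top hole, and its child on the path to that hole is first exactly when the other child is a hole. Therefore
\[ \E Y_{\rm all}\le W_0+\sum_{k=1}^LkW_k\le M^{O(L)}. \]

\emph{Variance.} Let $v(\pi)$ be the expected number of complete particles descended from $\pi$, including $\pi$ itself. Each way of filling the holes of $\pi$ has at most one surviving history, so $v(\pi)\le W_0^{\#\text{holes}}\le M^L$. Consider the Doob martingale of $Y$ obtained by revealing one generation at a time. The trials are independent and each yields at most one offspring. Hence the conditional variance of an increment is at most the conditional expectation of $\sum v(\pi)^2$ over the new generation. Summing over generations gives $\Var(Y)\le M^{2L}\,\E Y_{\rm all}\le M^{O(L)}$.

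By Chebyshev's inequality, the average of $M^{O(L)}\delta^{-2}$ independent copies of $Y$ is within $\delta/2$ of $\E Y$ with probability at least $7/8$. Each particle is processed in time $\mathrm{poly}(M,N)$, so the expected total time is $M^{O(L)}\delta^{-2}$. We stop if eight times this bound is exceeded, which happens with probability at most $1/8$.
\end{proof}

\section{A Positive System for the Ising Model}\label{sec:system}
We now construct a positive system whose values determine the true marginals, and show that it is $M$-bounded with $M$ polynomial in the inverse field.

\subsection{Background: The ghost node and edge removal}
Fix a finite loopless multigraph with nodes $V\cup\{g\}$, edges $E$, and weights $\theta_e\in[0,1]$. We assume that \emph{every node of $V$ has degree at most $3$}; Section~\ref{sec:marginals} reduces to this case. The degree of the \emph{ghost} $g$ is unrestricted.

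For $s\in[0,1]$ put $\eta=\sqrt{1-s}$. Let $\mathbf E_s$ denote expectation over independent spins $\sigma_v\in\{\pm1\}$ of mean $\eta$ for $v\in V$, with $\sigma_g=1$. Write $\sigma_A=\prod_{v\in A}\sigma_v$, where an edge stands for its pair of endpoints. For $H\subseteq E$ and $s<1$ define
\[ Z_H=\mathbf E_s\prod_{e\in H}(1+\theta_e\sigma_e),\qquad
\langle\varphi\rangle_H=\frac1{Z_H}\,\mathbf E_s\Big[\varphi(\sigma)\prod_{e\in H}(1+\theta_e\sigma_e)\Big]. \]
This is the Ising model with interactions $\tanh^{-1}\theta_e$ in the uniform field $\tanh^{-1}\eta$. Edges to $g$ supply additional field, and an edge of weight $1$ forces its endpoints to agree. At $s=0$ every spin equals $1$.

Griffiths' inequalities \cite{Griffiths,KS} state that $\langle\sigma_A\rangle_H$ is nonnegative and nondecreasing in $H$. Comparing with $H=\emptyset$ gives
\begin{equation}\label{eqn:griffiths}
\eta^{|A|}\le\langle\sigma_A\rangle_H\le1.
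\end{equation}
Our basic unknowns are the following functions of $s$, defined for $e\in H$ and $b\in V\cup\{g\}$:
\begin{equation}\label{eqn:ru}
r(H,e):=\frac{Z_{H-e}}{Z_H}=\frac1{1+\theta_e\langle\sigma_e\rangle_{H-e}}\in[\tfrac12,1],\qquad
u(H,b):=\frac{\langle\sigma_b\rangle_H}{\eta}\in[1,\tfrac1\eta].
\end{equation}
Expanding the factor of one edge $f\in H$ gives
\begin{equation}\label{eqn:remove}
\langle\sigma_A\rangle_H=r(H,f)\big(\langle\sigma_A\rangle_{H-f}+\theta_f\langle\sigma_{A\triangle f}\rangle_{H-f}\big).
\end{equation}

\subsection{Differentiating in the field}
Equation \eqref{eqn:remove} has nonnegative coefficients, but the formula for $r$ in \eqref{eqn:ru} is decreasing in $\langle\sigma_e\rangle$. We repair this by differentiating in $s$.

For an edge set $F$, let $\partial F$ be its set of odd-degree nodes. For $C\subseteq V$, let $H(C)$ be the set of edges of $H$ with at least one endpoint in $C$, and let $H-C=H\setminus H(C)$.

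\begin{defn}
Let $a\ne b$ be nodes. A \emph{cluster} for $(H,a,b)$ consists of a set $C$ with $a\in C\subseteq V\setminus\{b\}$ and edge sets $F_1,F_2,F_3\subseteq H(C)$, not necessarily disjoint, such that $F_1\cup F_2\cup F_3$ forms a connected graph with node set exactly $C$, and
\[ |\partial F_1\triangle\{a\}|=1,\qquad\partial F_2=\emptyset. \]
Its weight is
$\omega=\prod_{f\in F_1}\theta_f\prod_{f\in F_2}\theta_f\prod_{f\in F_3}\theta_f^2\prod_{f\in H(C)\setminus F_3}(1-\theta_f^2)$.
\end{defn}
Define
\begin{equation}\label{eqn:D}
D(H,a,b):=\sum_{\text{clusters}}\omega\;s^{|C|-1}\Big(\frac{Z_{H-C}}{Z_H}\Big)^2u(H-C,b).
\end{equation}
The sum is empty if $a=g$.

\begin{lemma}\label{lem:derivative}
For $a\ne b$ and $0<s<1$,
\[ -\frac d{ds}\langle\sigma_a\sigma_b\rangle_H=\frac12\big(D(H,a,b)+D(H,b,a)\big). \]
\end{lemma}
\begin{proof}
The derivative of $s$ with respect to the field $\tanh^{-1}\eta$ is $-2\eta s$. The left side therefore equals $\frac1{2\eta s}\sum_{v\in V}\Cov(\sigma_a\sigma_b,\sigma_v)$. Let $\sigma'$ be an independent copy of $\sigma$. Since
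\[ 2(\sigma_a\sigma_b-\sigma'_a\sigma'_b)=(\sigma_a-\sigma'_a)(\sigma_b+\sigma'_b)+(\sigma_a+\sigma'_a)(\sigma_b-\sigma'_b), \]
we have $\Cov(\sigma_a\sigma_b,\sigma_v)=T_v(a,b)+T_v(b,a)$, where
\[ T_v(a,b)=\frac1{4Z_H^2}\,\mathbf E_s\Big[(\sigma_a-\sigma'_a)(\sigma_v-\sigma'_v)(\sigma_b+\sigma'_b)\prod_{f\in H}(1+\theta_f\sigma_f)(1+\theta_f\sigma'_f)\Big] \]
and $\mathbf E_s$ now averages over both copies. It suffices to show that $\sum_vT_v(a,b)=\eta sD(H,a,b)$. Both sides vanish if $a=g$, so assume $a\in V$.

Put $\tau_v=\sigma_v\sigma'_v$ and write
\[ (1+\theta_f\sigma_f)(1+\theta_f\sigma'_f)=(1-\theta_f^2)+K_f,\qquad K_f:=(1+\tau_f)(\theta_f^2+\theta_f\sigma_f). \]
Expand the product over $f$. Group the terms by the connected component $(C,F)$ of $a$ among the edges which chose $K_f$. The edges of $H(C)\setminus F$ contribute $1-\theta_f^2$. Summing over the choices of the edges not meeting $C$ restores their original factors.

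The product $(\sigma_a-\sigma'_a)\prod_{f\in F}K_f$ vanishes unless $\tau\equiv-1$ on $C$. So the terms with $g\in C$ vanish, and so do those with $b\in C$, because of the factor $\sigma_b+\sigma'_b$. Every configuration of the two copies on $C$ with $\tau\equiv-1$ has probability $(s/4)^{|C|}$. We may therefore give the spins in $C$ the uniform law $\mathbf E_1$ and multiply by $s^{|C|}$.

Under the uniform law, flipping either copy on all of $C$ preserves the law and every $K_f$ with $f\in F$. Flipping both copies shows that the terms with $v\notin C$ vanish. For $v\in C$, flipping only $\sigma'$ gives
\[ \mathbf E_1\Big[\tfrac14(\sigma_a-\sigma'_a)(\sigma_v-\sigma'_v)\prod_{F}K_f\Big]
=\mathbf E_1\Big[\sigma_a\sigma_v\mathbf 1\{\tau_a=-1\}\prod_{F}K_f\Big]
=\tfrac12\,\mathbf E_1\Big[\sigma_a\sigma_v\prod_{F}K_f\Big]. \]
The spins outside $C$ contribute $2Z_{H-C}^2\langle\sigma_b\rangle_{H-C}$. Hence
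\[ T_v(a,b)=\sum_{\substack{(C,F):\ v\in C\\ b,g\notin C}}s^{|C|}\Big(\frac{Z_{H-C}}{Z_H}\Big)^2\langle\sigma_b\rangle_{H-C}\;\mathbf E_1\Big[\sigma_a\sigma_v\prod_{F}K_f\Big]\prod_{H(C)\setminus F}(1-\theta_f^2). \]
Finally, $K_f$ is the sum of $(\theta_f\sigma_f)^{i}(\theta_f\sigma'_f)^{j}(\theta_f^2)^{k}(1-\theta_f^2)^{1-k}$ over the nonzero $(i,j,k)\in\{0,1\}^3$. Expanding gives a sum over $F_1\cup F_2\cup F_3=F$, and $\mathbf E_1$ keeps exactly the terms with $\partial F_1\triangle\{a\}=\{v\}$ and $\partial F_2=\emptyset$. Summing over $v$ gives $\eta sD(H,a,b)$.
\end{proof}

\subsection{The equations}\label{sec:equations}
To make \eqref{eqn:D} local we reveal a cluster one bit at a time. Bit $(i,f)$ says whether $f\in F_i$. The order matters: each odd node of a partly revealed cluster can cost a factor $\eta$ in \eqref{eqn:griffiths}, so we must keep their number bounded.

Fix an ordering of the edges. A \emph{record} $\xi$ for $(H,a,b)$ is a sequence of bits revealed by the rule below, and $|\xi|$ is its length. For $i=1,2,3$, let $H_i\subseteq H$ be the set of edges whose $i$th bit is unrevealed, and $F_i$ the set of edges whose $i$th bit was revealed to be $1$. Let $C$ consist of $a$ and all endpoints of edges in $F_1\cup F_2\cup F_3$. Put $A_1=\partial F_1\triangle\{a\}$ and $A_2=\partial F_2$. The next bit is
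\begin{enumerate}
\item[(i)] the least $(i,f)$ such that $i\in\{1,2\}$ and $f\in H_i$ meets $A_i$, if there is one;
\item[(ii)] otherwise, the least $(i,f)$ such that $i\in\{1,2,3\}$ and $f\in H_i$ meets $C$.
\end{enumerate}
If there is no next bit, the record is \emph{finished}. A record is \emph{admissible} if it and all its prefixes satisfy $C\subseteq V\setminus\{b\}$ and $|A_1|+|A_2|\le3$. It is \emph{successful} if it is admissible and finished, with $|A_1|+|A_2|=1$.

\begin{lemma}\label{lem:records}
Successful records are in bijection with clusters, and they satisfy $|\xi|\le9|C|$.
\end{lemma}
\begin{proof}
A successful record has revealed exactly the bits of $H(C)$, of which there are at most $9|C|$. Since $|A_1|$ is odd, it has $|A_1|=1$ and $A_2=\emptyset$, so it describes a cluster.

Conversely, run the rule with answers taken from a given cluster. By connectivity it finishes after revealing exactly the bits of $H(C)$. A step of kind (i) does not increase $|A_1|+|A_2|$. Just before a step of kind (ii), no edge of $H_i$ meets $A_i$ for $i=1,2$, so each $A_i$ is contained in its final value. Thus $|A_1|+|A_2|$ is at most $1$ before such a step and at most $3$ after it. The record is therefore successful.
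\end{proof}

Our system has a type $\tI$ and, for every \emph{label} $s\in[0,1)$, types $\tR_s(H,e)$, $\tP_s(H,e)$, $\tU_s(H,b)$ and $\tQ_s(\xi)$, where $\xi$ is an admissible record. We specify $p$ and $\kappa$ by writing out the equations \eqref{eqn:system}, using the name of a type for its unknown. First,
\begin{align}
\tI&=1,\qquad\qquad\tP_s(H,e)=\tR_s(H,e)\,\tR_s(H,e),\nonumber\\
\tR_s(H,e)&=\frac1{1+\theta_e}+\frac{\theta_e}2\sum_{(a,b)}\int_0^s\tP_t(H,e)\,\tQ_t(\emptyset_{H-e,a,b})\,dt.\label{eqn:R}
\end{align}
Here $(a,b)$ ranges over the orderings of the endpoints of $e$ with $a\neq g$, and $\emptyset_{H-e,a,b}$ is the empty record for $(H-e,a,b)$. Next,
\[
\tU_s(H,b)=\begin{cases}
(1-s)^{-1/2}&\text{if }b=g,\\
1&\text{if }b\in V\text{ meets no edge of }H,\\
\tR_s(H,f)\big(\tU_s(H-f,b)+\theta_f\tU_s(H-f,c)\big)&\text{otherwise,}
\end{cases}
\]
where $f=\{b,c\}$ is the least edge of $H$ at $b$. Finally, let $\zeta=s$ if $12$ divides $|\xi|+1$ and $\zeta=1$ otherwise, and set
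\[
\tQ_s(\xi)=\begin{cases}
\zeta\,\tR_s(H_i,f)\big(\tQ_s(\xi0)+\theta_f\tQ_s(\xi1)\big)&\text{if the next bit is }(i,f),\ i\le2,\\
\zeta\,\tI\,\big((1-\theta_f^2)\tQ_s(\xi0)+\theta_f^2\tQ_s(\xi1)\big)&\text{if the next bit is }(3,f),\\
s^{|C|-1-\lfloor|\xi|/12\rfloor}\,\tI\,\tU_s(H_1,b)&\text{if $\xi$ is successful,}\\
0&\text{if $\xi$ is finished and not successful.}
\end{cases}
\]
Terms involving an inadmissible record are omitted. The exponent in the third case is nonnegative because $\lfloor9|C|/12\rfloor\le|C|-1$. The factors $\zeta$ charge part of $s^{|C|-1}$ during the exploration. This will limit the weight of long records, including those that never succeed.

\begin{lemma}\label{lem:values}
The value of $\tR_s(H,e)$ is $r(H,e)$, and the value of $\tU_s(H,b)$ is $u(H,b)$.
\end{lemma}
\begin{proof}
Assign $1,r,r^2,u$ to the types $\tI,\tR,\tP,\tU$, and extend the assignment to the types $\tQ$ by their finite recursion. The equations for $\tU$ hold by \eqref{eqn:remove}. Along a successful record, the factors $r(H_i,f)$ telescope to $Z_{H-C}/Z_H$ for each of $i=1,2$, and the powers of $s$ multiply to $s^{|C|-1}$. By Lemma~\ref{lem:records}, the empty record for $(H,a,b)$ is therefore assigned $D(H,a,b)$. For $e=\{a,b\}$, Lemma~\ref{lem:derivative} and \eqref{eqn:ru} give
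\[ \frac{dr}{ds}=\frac{\theta_e}2\,r^2\,\bar D(s),\qquad\bar D:=D(H-e,a,b)+D(H-e,b,a), \]
and $r=1/(1+\theta_e)$ at $s=0$. So \eqref{eqn:R} holds too. Our assignment is thus a nonnegative solution, and it dominates the values.

We prove equality by induction on $|H|$. Suppose the types $\tR$ have the claimed values on all edge sets smaller than $H$. Then so do the types $\tU$ and $\tQ$ on those edge sets, since their recursions are finite. The difference $z(s)=r(H,e)-y(\tR_s(H,e))\in[0,1]$ then satisfies $z(s)\le\int_0^s\bar D(t)z(t)\,dt$. As $\bar D$ is bounded on compact subsets of $[0,1)$, Gr\"onwall's inequality gives $z=0$.
\end{proof}

\subsection{Conditioning of the system}
Labels never increase down a derivation. So for any $s_0\in(0,1)$, the types with labels at most $s_0$, together with $\tI$, form a positive system.
\begin{theorem}\label{thm:bounded}
Let $\eta_0=\sqrt{1-s_0}$. The system with labels at most $s_0$ is $M$-bounded with $M=(2/\eta_0)^{O(1)}$, uniformly in the graph and the weights.
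\end{theorem}
\begin{proof}
We have $p_\alpha\le1/\eta_0$ and $|\kappa_\alpha|\le2$ by inspection. It remains to bound $W_0$ and $W_1$.

\emph{Step 1: runs.} In the equations for $\tU$ and $\tQ$, the left child has type $\tR$ or $\tI$ and the right child has type $\tU$ or $\tQ$. A \emph{run} is a finite path, possibly with no steps, which starts at a type $\tU$ or $\tQ$ and always moves to the right child. The weight of a step is its coefficient times the value of the left child. The weight of a run is the product over its steps.

On the types $\tU$, multiply the weight of each step by the ratio of the new value of $u$ to the old one. By \eqref{eqn:remove} this defines a Markov chain, which stops at $g$ or at a node with no remaining edges. From $(H,b)$ with $b\in V$, the probability of staying at $b$ until its at most three edges are removed is at least $2^{-3}/u(H,b)\ge\eta_0/8$. So the chain visits at most $1+24/\eta_0\le25/\eta_0$ states in expectation. Since $1\le u\le1/\eta_0$, the runs from any type $\tU$ have total weight at most $25/\eta_0^2$.

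For an admissible record put $q(\xi)=\langle\sigma_{A_1}\rangle_{H_1}\langle\sigma_{A_2}\rangle_{H_2}$. By \eqref{eqn:griffiths} and admissibility, $\eta_0^3\le q\le1$. By \eqref{eqn:remove},
\[ \sum_{j:\ \xi j\text{ admissible}}\mathrm{weight}(\xi\to\xi j)\,q(\xi j)\le\zeta\,q(\xi). \]
So from any record, the runs of $k$ steps which stay among the types $\tQ$ have total weight at most $\eta_0^{-3}s_0^{\lfloor k/12\rfloor}$. The sum over $k$ is $12\eta_0^{-5}$. A run passes from $\tQ$ to $\tU$ at most once, by a step of weight at most $1$. Hence the runs from any type have total weight at most
\[ M_1:=12\eta_0^{-5}(1+25\eta_0^{-2}). \]
In particular every type $\tQ$ has value at most $M_1/\eta_0$. With Lemma~\ref{lem:values} this gives $W_0\le M_1/\eta_0$.

\emph{Step 2: derivations are small.} Let $T$ be a derivation from $\tR_s(H,e)$ with $s\le s_0$. Each internal node of type $\tR$ starts an exploration, which ends in a successful record and so determines a cluster. Let $\|T\|$ be the sum of $|C|$ over these clusters.

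For $1<\lambda<1/s_0$, multiplying all labels by $\lambda$ is a bijection onto the derivations from $\tR_{\lambda s}(H,e)$. The weight depends on the labels in only two ways. Each exploration contributes $t^{|C|-1}\,dt$, which is multiplied by $\lambda^{|C|}$. Each leaf $\tU_t(\cdot,g)$ contributes $(1-t)^{-1/2}$, which can only increase. So by Lemma~\ref{lem:values},
\[ \int\lambda^{\|T\|}\,dw(T)\le y(\tR_{\lambda s}(H,e))\le1. \]
Using $\lambda^k\ge k(\lambda-1)$ and letting $\lambda\uparrow1/s_0$, we get $\int\|T\|\,dw\le\eta_0^{-2}$.

Let $N_{\tR}(T)$ be the number of nodes of type $\tR$. Apart from the root, each is a child of a node $\tP$, or the left child of a node $\tQ$ or $\tU$. There are at most $\|T\|$ nodes $\tP$, and at most $10\|T\|$ nodes $\tQ$ by Lemma~\ref{lem:records}. The nodes $\tU$ form at most $\|T\|$ maximal runs. If we fix everything outside the subtree at the start of such a run and normalize $w$, the run is the Markov chain of Step 1. It thus has at most $25/\eta_0$ nodes on average. Therefore
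\[ \int N_{\tR}(T)\,dw(T)\le M_2:=1+(12+25/\eta_0)\,\eta_0^{-2}. \]

\emph{Step 3: contexts.} First consider contexts whose root and hole both have type $\tR$. Filling the hole produces a derivation with a marked node of type $\tR$, and the fillings have total weight at least $1/2$. So from any given root these contexts have total weight at most $2M_2$.

Call a context \emph{direct} if no interior node of the path from root to hole has type $\tR$. Such a path consists of at most one initial step, then possibly a run, then at most one final step. After summing over the subtrees off the path, each of the two extra steps has total weight at most $2\sup_\alpha|\kappa_\alpha|\,W_0\le4W_0$. So from any root the direct contexts have total weight at most $M_3:=(1+4W_0)^2(1+M_1)$.

If the path of a context contains no node of type $\tR$, the context is direct. Otherwise, cut the path at its first and last such nodes. This gives two direct contexts and one context from $\tR$ to $\tR$, any of which may be a single hole. Thus $W_1\le M_3+2M_2M_3^2=(2/\eta_0)^{O(1)}$.
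\end{proof}

\section{Estimating Marginals and the Free Energy}
In this section we deduce Theorems~\ref{thm:marginal} and~\ref{thm:main}, and then give the example behind Theorem~\ref{thm:lower}.

\subsection{Marginals}\label{sec:marginals}
\begin{proof}[Proof of Theorem~\ref{thm:marginal}]
Put $B_0=B/(\Delta+1)$, $\eta_0=\tanh B_0$ and $s_0=1-\eta_0^2$. Replace each node $k$ by a path of $\deg(k)+1$ copies, joined by edges of weight $1$. The first $\deg(k)$ copies each carry one original edge $\{k,l\}$, with weight $\tanh J_{kl}$. The last copy $k^*$ is joined to $g$ by an edge of weight $\tanh(h_k-(\deg(k)+1)B_0)\ge0$. Call this edge set $E_0$. At $s=s_0$ the copies of $k$ agree and feel total field $h_k$, so $\langle\cdot\rangle_{E_0}$ is the law \eqref{eqn:ising}.

Add one more edge $e$ of weight $1$, joining $i^*$ to $g$ or to $j^*$, and let $E=E_0\cup\{e\}$. Every node other than $g$ has degree at most $3$. By \eqref{eqn:ru}, $1/r(E,e)-1$ equals $\E[X_i]$ in the first case and $\E[X_iX_j]$ in the second. The map $r\mapsto1/r$ is $4$-Lipschitz on $[1/2,1]$, so it suffices to estimate $r(E,e)$ to within $\delta/4$.

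By Lemma~\ref{lem:values} this number is the value of $\tR_{s_0}(E,e)$. By Theorem~\ref{thm:bounded}, Theorem~\ref{thm:generic} applies with $M=(\Delta/B)^{O(1)}$. We store a type at depth $\ell$ as its label, a list of $O(\ell)$ edges deleted from $E$, its distinguished edge or nodes, and a record of length at most $\ell$. Its equation can be written down in time $\mathrm{poly}(\ell,\Delta)$ from the neighbor lists of the nodes involved. We never need to list the edges at $g$. This implements the oracle within the stated time.
\end{proof}

\subsection{The free energy}
\begin{lemma}\label{lem:chain}
Let $S$ be a set of nodes in a ferromagnetic Ising model, and suppose all nodes outside $S$ have degree at most $\Delta$, where $\Delta\ge2$. Suppose we can test membership in $S$ and have list access at the nodes outside $S$. Then for $0<\epsilon\le1/2$ we can estimate $\Psi/n$ to within $3\epsilon+|S|/n$, with probability at least $0.9$, in time $\exp(O(\log^2(\Delta/\epsilon)))$.
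\end{lemma}
\begin{proof}
Add $\epsilon$ to every field. Since $\partial\Psi/\partial h_i=\E[X_i]-1\in[-1,0]$, this changes $\Psi/n$ by at most $\epsilon$. Order the nodes with $S$ first, and otherwise by index. In the new model, \eqref{eqn:psi} and the chain rule give
\[ \Psi=\sum_i\log\frac2{1+m_i},\qquad m_i:=\E[X_i\mid X_k=1\text{ for all $k$ before $i$}]\in[0,1]. \]
Each summand lies in $[0,\log2]$ and is $1$-Lipschitz in $m_i$. Replacing the summands with $i\in S$ by zero changes $\Psi/n$ by at most $|S|/n$.

For $i\notin S$, the conditioning deletes all nodes before $i$ and adds their interactions to the fields of their neighbors. So $m_i$ is a marginal in a ferromagnetic model of maximum degree at most $\Delta$ with all fields at least $\epsilon$. A query to that model can be answered with $O(\Delta)$ queries and membership tests.

Sample $O(\epsilon^{-2})$ uniform nodes, so that the average of their summands is within $\epsilon$ of its mean with probability at least $0.95$. For each sampled $i\notin S$, estimate $m_i$ to within $\epsilon$ by the median of $O(\log(1/\epsilon))$ runs of Theorem~\ref{thm:marginal}. With probability at least $0.95$ all these estimates are accurate.
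\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to achieve error $O(\epsilon)$. In case (a), let $S$ be the set of nodes of degree greater than $\Delta=d/\epsilon$. Then $|S|\le\epsilon n$ and Lemma~\ref{lem:chain} applies.

In case (b) we first sparsify. Let $\rho=\epsilon^2/d$, and for $i<j$ let $\tilde J_{ij}=\tilde J_{ji}$ be $\rho$ times an independent Poisson variable of mean $J_{ij}/\rho$. Then $\E\tilde J=J$, and
\[ \sum_{i<j}\Var(\tilde J_{ij})=\rho\|J\|_1/2\le\epsilon^2n/2. \]
As a function of one interaction, $\Psi$ has first derivative $\E[X_iX_j]-1\in[-1,0]$ and second derivative $\Var(X_iX_j)\in[0,1]$. Replacing the interactions one at a time gives $|\E\Psi(\tilde J)-\Psi(J)|\le\epsilon^2n/4$. The Efron--Stein inequality gives $\Var(\Psi(\tilde J))\le\epsilon^2n/2$. Hence $\E|\Psi(\tilde J)-\Psi(J)|\le\epsilon n$.

Let $S$ consist of the nodes with $\|J_i\|_1>d/\epsilon$ and the nodes whose degree in $\tilde J$ exceeds $\Delta=d/(\rho\epsilon)$. The expected sum of the degrees in $\tilde J$ is at most $dn/\rho$, so $\E|S|\le2\epsilon n$. By Markov's inequality, $|\Psi(\tilde J)-\Psi(J)|+|S|\le30\epsilon n$ with probability at least $0.9$. We apply Lemma~\ref{lem:chain} to $\tilde J$ and $S$.

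We generate $\tilde J$ only as it is needed. The list of a node with $\|J_i\|_1>d/\epsilon$ is never needed. When the list of any other node $i$ is first requested, we draw a Poisson number of neighbors, with mean $\|J_i\|_1/\rho\le\Delta$, using sampling access. The numbers of times the various $j$ appear are independent Poisson variables with means $J_{ij}/\rho$. We use these counts for the nodes $j$ whose lists have not yet been generated, and the stored values for the others. This produces the correct joint law, with polynomial overhead in expected time. Stopping at ten times the bound on the expected time leaves success probability at least $0.7$.
\end{proof}

\subsection{An Example: Randomness Is Necessary}
The critical binary tree shows that a marginal can depend on exponentially many nodes, each of which has negligible influence by itself.
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
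Take the complete binary tree of depth $\ell=\lfloor1/(64\delta^2)\rfloor-4$, with $\tanh J_{ij}=1/2$ on each edge and field $B=\delta^3$ at each node. The root marginal is computed by the BP recursion
\[ m=\tanh\big(B+\tanh^{-1}(m_1/2)+\tanh^{-1}(m_2/2)\big), \]
where $m_1,m_2$ are the values at the two children, and a leaf $k$ has value $\tanh h_k$. Since $\tanh$ is subadditive on $[0,\infty)$, we have $m\le B+(m_1+m_2)/2$. So the root marginal is at most $(\ell+1)B\le\delta$.

Now raise every leaf field to $\tanh^{-1}(1/2)$. The value at height $k$ is then at least $z_k$, where $z_0=1/2$ and $z_{k+1}=z_k/(1+z_k^2/4)$. We have $z_{k+1}^{-2}\le z_k^{-2}+1$, so the root marginal is at least $(\ell+4)^{-1/2}\ge8\delta$. Moreover, since $m\ge m_1/2$,
\[ \frac{\partial m}{\partial m_1}=\frac12\cdot\frac{1-m^2}{1-m_1^2/4}\le\frac12. \]
Restoring the field of one leaf to $B$ therefore lowers the root marginal by at most $2^{-\ell}$.

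Suppose a deterministic algorithm reads at most $\delta2^\ell$ leaf fields on the first model. Raise the fields of the unread leaves only. The algorithm returns the same answer, although the root marginal has moved from at most $\delta$ to at least $7\delta$. It thus errs by more than $\delta$ on one of the two models. So it needs more than $\delta2^\ell=2^{\Omega(1/\delta^2)}$ queries.
\end{proof}

\end{document}
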